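# SKIPPING ALONG THE SIMPLEX PATH IN INTEGER PROBLEMS GIVEN BY VERIFICATION ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function over the set $S$ of integer points of a polytope that is accessible only through a feasibility oracle and a verification oracle. The latter tells whether a given feasible point minimizes a given linear function. Given a bound on the size of the region, a vertex, and a function uniquely minimized there, Chubanov's simplex method makes pseudopolynomially many oracle calls. We show that, from the same input, $O(\varphi)$ calls suffice, where $\varphi$ is the encoding length of any system of linear inequalities whose integer solutions form $S$. The system is not given to the algorithm. This bound counts oracle calls only, and the computation between the calls is not polynomial. With an additional NP oracle, we solve the problem in expected time polynomial in the input size and the number of inequalities. Without it, we solve the problem in time polynomial in the input size and the number of facets of the convex hull of $S$.

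**Key words:** integer programming, verification oracle, simplex method, oracle complexity, exact learning.

## 1. Introduction and formulation of the main result

Let $S$ be the set of integer points of a polytope in $\mathbb{R}^n$, and let $c\in\mathbb{Z}^n$. We study the problem

$$\min\{c^Tx : x\in S\}. \tag{1.1}$$

No description of $S$ is available. An algorithm may use two oracles:

- The *feasibility oracle* tells whether a given $x\in\mathbb{Z}^n$ lies in $S$.
- The *verification oracle* tells, for given $x\in S$ and $y\in\mathbb{Q}^n$, whether $x$ minimizes $y^Tx$ over $S$.

As in Chubanov [6], the input consists of an integer $\Delta\ge2$ bounding the $\ell_\infty$-distance between any two points of $S$, a point $x^0\in S$, and integer vectors $c^0,\dots,c^k=c$ with $k\ge1$. The point $x^0$ is the unique minimizer of $c^0$ over $S$. The *input size* is the total binary size of these data. In time bounds, an oracle call counts as one step.

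The simplex method of [6] moves the objective along a slightly shifted copy of the broken line $c^0,\dots,c^k$ and follows the minimizer. This yields a path in the 1-skeleton of $\operatorname{conv}S$ from $x^0$ to an optimal vertex. We fix such a path $\Gamma$ in Section 2. Its number $L$ of edges satisfies

$$L\le\sum_{t=1}^k\big|\{(c^t-c^{t-1})^Tx : x\text{ a vertex of }\operatorname{conv}S\}\big|-k. \tag{1.2}$$

The main theorem of [6] gives this bound, with values counted over all of $S$. It also bounds the number of oracle calls and other operations by a polynomial in that quantity and the input size. If one coordinate of the objective is changed at a time, the path has at most $n\Delta$ edges, so the method is pseudopolynomial. Chubanov asks whether an oracle complexity polynomial in $\log\Delta$ is possible, even when $S$ is described by a list of inequalities.

We show that the end of $\Gamma$ can be found without visiting the vertices in between. Our bounds use three parameters of $S$, none of which is given to the algorithms:

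- $\varphi$ is the length of a shortest binary encoding of a rational system $Ax\le b$ whose integer solutions form $S$;
- $m$ is the least number of inequalities in a system, with arbitrary real coefficients, whose integer solutions form $S$;
- $f$ is the number of facets of $\operatorname{conv}S$.

**Theorem 1.1.** *Let $S$ be the set of integer points of a polytope, given by the two oracles, and let the input be as above. Put*

$$\Lambda=\min\{\varphi,\ mn^2\log\Delta,\ (L+1)\,n\log\Delta\}.$$

*(a) A deterministic algorithm solves (1.1) with $O(\Lambda)$ oracle calls. Another one lists the whole path $\Gamma$ with $O(\Lambda+L+k)$ calls. The number of other operations in these two algorithms is finite, but it is not polynomially bounded.*

*(b) If an NP oracle is also available, a randomized algorithm solves (1.1), always correctly, in expected time polynomial in $m$ and the input size.*

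*(c) Without any further oracle, a deterministic algorithm solves (1.1) in time polynomial in $\min\{L,f\}$ and the input size.*

*In each case the solution returned is the last vertex of $\Gamma$.*

**Corollary 1.1.** *Let $u_i$ be the number of values of the $i$th coordinate on the vertices of $\operatorname{conv}S$. A path of at most $\sum_iu_i-n$ edges from $x^0$ to an optimal vertex can be constructed with $O(\varphi+\sum_iu_i)$ oracle calls, other operations not being counted.*

*Proof.* Take $k=n$ and $c^t=(c_1,\dots,c_t,c^0_{t+1},\dots,c^0_n)^T$. Then use (1.2) and part (a). ■

**Corollary 1.2.** *Suppose that the input also contains integer vectors $w^1,\dots,w^q$, each taking at most $u$ values on $S$. Let $F$ be the face of $\operatorname{conv}S$ on which these $q$ functions are lexicographically minimal. Then (1.1) can be solved deterministically, with the two oracles only, in time polynomial in $u$, the number of facets of $F$, and the input size.*

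Corollary 1.2 is proved in Section 4. It applies, for example, to hidden integral systems $A_1z+A_2x\le b$ with polynomially many rows, where $z$ is binary, $A_2$ is totally unimodular, and it is known which variables form $z$. Network design with large capacities has this form, and there both $\Delta$ and $f$ can be exponential.

Part (a) answers Chubanov's question for the number of oracle calls, in the model of his theorem, where the inequalities are hidden. For the running time, our answer is partial, since it needs either the NP oracle of part (b) or a bound on the number of facets. We do not shorten the path itself.

The linear dependence on $\varphi$ cannot be improved. For $S=\{0,\dots,u\}$ with unknown $u\le\Delta$, we have $\varphi=O(\log\Delta)$, and finding $u$ takes $\log_2(\Delta+1)$ yes-or-no answers. Verification is also essential. The set $S=\{0,v\}$ with an unknown binary vector $v$ has $m=O(n)$, but feasibility tests alone need exponentially many calls to find $v$.

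For binary sets, Schulz [20] proved that verification and optimization are polynomially equivalent. For general integer sets, polynomial reductions use stronger oracles, such as directed augmentation (Schulz and Weismantel [21]) or evaluation (Orlin, Punnen, and Schulz [17]). Methods of ellipsoid type [7, 12] need separation or membership tests at fractional points. Hidden constraints were studied by Bei, Chen, and Zhang [2] for linear programs, with an oracle that names a violated constraint. Messana et al. [16] studied binary programs with hidden knapsack constraints and membership queries.

Another line of work shortens paths in lattice polytopes; see Kleinschmidt and Onn [13], Del Pia and Michini [8], and Black [3]. Such paths cannot always be short. Deza, Pournin, and Sukegawa [9] give diameters of order $\Delta^{n/(n+1)}$ in fixed dimension, and Black [4] gives exponential monotone diameters for $\Delta=3$. The path $\Gamma$ can be long even when there are few facets, because the Klee–Minty cube has a planar projection with $2^n$ vertices [11]. An integral dilate of this cube has $f=2n$ and $\log\Delta=O(n)$, while $L$ is exponential for suitable $c^0$ and $c$. Theorem 1.1(c) solves such instances in polynomial time.

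The construction of $\Gamma$ follows [6]. The proof of part (a) uses the halving method of learning theory [1, 15]. The closest precedent is due to Komargodski, Naor, and Yogev [14], who bound the query complexity of succinctly described total search problems by the product of the description size and the solution size. The point specific to our problem is that four calls always suffice to finish or to discard a constant fraction of the candidate sets. Part (b) relies on the circuit learning theorem of Bshouty et al. [5]. Part (c) combines bisection along $\Gamma$ with primal separation in the sense of [10].

## 2. Main notation and notions used

We identify a linear function with its coefficient vector. The *normal cone* of $x\in S$ is

$$C(x)=\{y\in\mathbb{R}^n : y^T(z-x)\ge0\ \text{for all }z\in S\}.$$

One verification decides whether $y\in C(x)$.

A finite set $H\subseteq\mathbb{Z}^n$ is *lattice convex* if $H=\mathbb{Z}^n\cap\operatorname{conv}H$. The set $S$ is lattice convex. Put

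$$X=\{x\in\mathbb{Z}^n:\|x-x^0\|_\infty\le\Delta\},\qquad D=\{e\in\mathbb{Z}^n\setminus\{0\}:\|e\|_\infty\le2\Delta\}.$$

Then $S\subseteq X$, and differences of distinct points of $X$ lie in $D$.

We need a sequence of objectives that is in general position for all subsets of $X$ at once. Let $d^t=c^t-c^{t-1}$ and

$$B=2\Delta\max\{1,\|d^1\|_1,\dots,\|d^k\|_1\}.$$

Let $N$ be the least power of two with $N\ge8B^3$. Put $K=N^{n+1}$ and $p=(N^{-1},\dots,N^{-n})^T$. On the $t$th segment of the shifted broken line, take the points

$$c^{t-1}+p+\tau d^t,\qquad \tau=0,\ \frac1{2K},\ \frac3{2K},\ \dots,\ \frac{2K-1}{2K},\ 1.$$

List them in order as $y^0,\dots,y^R$, counting the common end of two segments once. Thus $R=k(K+1)$. An index $r$ is a *corner* if $y^r$ is an end of a segment. The number $\log R$ is polynomial in the input size, and $y^r$ can be computed from $r$ in polynomial time.

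The following lemma is proved in the appendix.

**Lemma 2.1.** *(i) We have $(y^r)^Te\ne0$ for all $r$ and all $e\in D$. If $(c^t)^Te\neq0$, then $(c^t+p)^Te$ has the same sign.*

*(ii) Let $1\le r\le R$. The vectors $e\in D$ with $(y^{r-1})^Te>0>(y^r)^Te$, if there are any, are positive multiples of one primitive integer vector $e^r$. When $e^r$ exists, it can be computed from $r$ in polynomial time.*

By (i), the function $y^r$ has a unique minimizer $v_r(H)$ over every nonempty $H\subseteq X$. Also by (i), $v_0(S)=x^0$ and $v_R(S)$ is optimal for (1.1). Whether a given point equals $v_r(S)$ is decided by two calls: a feasibility test and, if it succeeds, a verification.

**Lemma 2.2.** *Let $H\subseteq X$ be nonempty and lattice convex, and let $x=v_{r-1}(H)$. If $e^r$ does not exist, then $v_r(H)=x$. Otherwise $v_r(H)=x+j(H)e^r$ for an integer $j(H)\ge0$, and for integers $i\ge0$,*

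$$x+ie^r\in H\iff i\le j(H). \tag{2.1}$$

*If $j(H)>0$, then $x$ and $v_r(H)$ are adjacent vertices of $\operatorname{conv}H$.*

*Proof.* If $e=v_r(H)-x$ is nonzero, then $(y^{r-1})^Te>0>(y^r)^Te$. Hence $e^r$ exists and $e$ is a positive integer multiple of it.

The points $x+ie^r$ with $0\le i\le j(H)$ lie in $H$ by lattice convexity. Those with $i>j(H)$ have a smaller value of $y^r$ than $v_r(H)$, so they do not lie in $H$. This proves (2.1).

Let $y$ be the point of $[y^{r-1},y^r]$ orthogonal to $e^r$. If $z\in H$ is not on the line $x+\mathbb{R}e^r$, then Lemma 2.1(ii) shows that the scalar product with $z-x$ stays positive on the whole segment. So the face of $\operatorname{conv}H$ minimizing $y$ lies on this line. It contains the vertices $x$ and $v_r(H)$, and it is therefore an edge if they differ. ■

The path $\Gamma$ is the sequence $v_0(S),\dots,v_R(S)$ with consecutive repetitions removed. On the $t$th segment we have $(d^t)^Te^r<0$. So every edge traversed on this segment strictly decreases $d^t$, which proves (1.2).

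## 3. Procedures for testing a conjecture about the path

We begin with a single step along $\Gamma$.

**Lemma 3.1.** *Given $r$ and $x=v_{r-1}(S)$, the point $v_r(S)$ can be found in polynomial time. The path $\Gamma$ can be listed in time polynomial in $L$ and the input size.*

*Proof.* If $y^r\in C(x)$, then $v_r(S)=x$. Otherwise compute $e^r$ and find $j(S)\le\Delta$ by bisection, using (2.1) and the feasibility oracle.

Since $C(x)$ is convex, the indices of one segment at which $x$ is the minimizer form an interval. Bisection with verifications finds the end of this interval. Alternating the two steps lists $\Gamma$. ■

Now let $\mathcal H$ be the finite family of all nonempty lattice convex sets $H\subseteq X$ with $v_0(H)=x^0$. It contains $S$. Call $H\in\mathcal H$ a *twin* of $S$ if $v_r(H)=v_r(S)$ for all $r$. In particular, $S$ is its own twin.

Fix nonnegative rational weights $\mu$ on $\mathcal H$ of total at most one. Let $\mu_S$ be the total weight of the twins of $S$, and assume that $\mu_S>0$.

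We maintain a family $\mathcal V\subseteq\mathcal H$ of candidates that contains all twins. A point $x$ is *dominant at $r$* if the sets $H\in\mathcal V$ with $v_r(H)=x$ have weight greater than $\frac23\mu(\mathcal V)$. The point $x^0$ is always dominant at $0$.

**Procedure 3.1.**

**Input:** $\mathcal V$, an index $r\ge1$, and a point $x$ dominant at $r-1$.
**Output:** an updated family $\mathcal V$ and, possibly, the point $v_r(S)$.

1. Test whether $x=v_{r-1}(S)$. If not, delete all $H$ with $v_{r-1}(H)=x$ and stop without returning a point.
2. Delete all $H$ with $v_{r-1}(H)\ne x$. If $e^r$ does not exist, return $x$.
3. Choose a weighted median $j\ge0$ of the numbers $j(H)$, $H\in\mathcal V$. That is, the sets with $j(H)<j$ have weight at most $\frac12\mu(\mathcal V)$, and so do those with $j(H)>j$.
4. Test $x+je^r$ and $x+(j+1)e^r$ for feasibility. By (2.1), this tells whether $j(S)<j$, $j(S)=j$, or $j(S)>j$. Keep only the sets $H$ for which $j(H)$ satisfies the same relation.
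5. If $j(S)=j$, return $x+je^r$. Otherwise stop without returning a point.

**Lemma 3.2.** *Procedure 3.1 makes at most four calls and deletes no twin of $S$. If it returns no point, then $\mu(\mathcal V)$ is at least halved.*

*If it returns $x'$, then $x=v_{r-1}(S)$, $x'=v_r(S)$, and all remaining sets satisfy $v_r(H)=x'$. If, moreover, $x'$ was not dominant at $r$ before the call, then $\mu(\mathcal V)$ falls to at most $\frac23$ of its former value.*

*Proof.* Steps 1 and 4 make at most two calls each. A set is deleted only if it disagrees with $S$ on $v_{r-1}$ or $v_r$.

A stop in Step 1 deletes more than $\frac23$ of the weight, because $x$ is dominant. A stop in Step 5 leaves at most half of the weight, by the choice of $j$. The assertions about $x'$ follow from Lemma 2.2 and the definition of dominance. ■

The next lemma tests one conjectured set, which need not be convex.

**Lemma 3.3.** *Let $H\subseteq X$ be nonempty, and suppose that a subroutine computes $v_r(H)$ from $r$. In polynomial time, including calls to the subroutine, we can find either $v_R(S)$ or a point lying in exactly one of $H$ and $S$. If $H=S$, the first outcome occurs.*

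*Proof.* Call $r$ *good* if $v_r(H)=v_r(S)$. This can be tested with two oracle calls. If $R$ is good, we are done.

If $0$ is not good, take $r=0$; here we know that $v_r(S)=x^0$. Otherwise bisect, keeping a good lower index and an upper index that is not good. We obtain $r$ such that $r-1$ is good and $r$ is not, and Lemma 3.1 gives $v_r(S)$.

In both cases we know the two distinct points $v_r(H)$ and $v_r(S)$. If $v_r(H)\notin S$, return it. Otherwise $v_r(S)$ has a smaller value of $y^r$ than $v_r(H)$. Then $v_r(S)\notin H$, and we return this point. ■

For part (c), we need to turn a wrong prediction into a facet. We use the following lemma, proved in the appendix, and a standard consequence of the ellipsoid method.

**Lemma 3.4.** *Let $x$ be the unique minimizer over $S$ of a given integer vector $a$. For any rational $y$, we can in polynomial time either confirm that $y\in C(x)$ or find $z\in S$ with $y^T(z-x)<0$.*

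**Proposition 3.1** ([12, Sections 6.4 and 6.5]). *Suppose that a nonempty pointed polyhedron in $\mathbb{R}^n$ can be defined by inequalities of binary size at most $\psi$ each. Given $\psi$ and a separation oracle, one of its vertices can be found in oracle time polynomial in $n$ and $\psi$.*

Let $U$ be the linear hull of $S-x^0$.

**Lemma 3.5.** *A basis of $U$ can be found in polynomial time.*

*Suppose further that we are given $r$, the point $x=v_r(S)$, and a rational point $o\in x+U$ with $o\ne x$ and $(y^r)^To\le(y^r)^Tx$. Then we can find in polynomial time an inequality $g^Tz\ge g^Tx$ that defines a facet of $\operatorname{conv}S$ and is violated by $o$. The size of $g$ is polynomial in $n$ and $\log\Delta$.*

*Proof.* Start with $E=\emptyset$. Apply Lemma 3.4 at $x^0$ to $\pm h$, for each vector $h$ of a basis of $E^\perp$. If a point $z$ is returned, add $z-x^0$ to $E$ and repeat. This increases the rank of $E$. When no point is returned, $E^\perp$ is orthogonal to $S-x^0$, so $E$ spans $U$.

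The cone $C(x)\cap U$ is pointed. Its extreme rays are spanned by the inner normals, taken in $U$, of the facets of $\operatorname{conv}S$ through $x$. Consider

$$G=\{g\in C(x)\cap U : g^T(o-x)=-1\}.$$

Since $x$ is the unique minimizer of $y^r$, the vector $y^r-\varepsilon(o-x)$ lies in $C(x)$ for small $\varepsilon>0$. Its scalar product with $o-x$ is negative. Orthogonal projection onto $U$ preserves both properties, so $G$ is nonempty.

The inequalities defining $C(x)$ have integer coefficients bounded by $\Delta$. Lemma 3.4, applied with an integer multiple of $y^r$, provides a separation oracle for $C(x)$, and hence for $G$. By Proposition 3.1 we can find a vertex $g$ of $G$. It spans an extreme ray of $C(x)\cap U$, and so gives the required facet.

Finally, scale $g$ to a primitive integer vector. Its direction is determined by $U$ and by differences of points of $S$. Cramer's rule therefore bounds its size by a polynomial in $n$ and $\log\Delta$. ■

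## 4. Algorithms that skip vertices of the path

The first algorithm probes the earliest index at which the candidates have no dominant prediction.

**Algorithm 4.1.**

**Input:** the data of Section 1 and the weights $\mu$.
**Output:** $v_R(S)$.

Set $\mathcal V:=\mathcal H$ and repeat the following.

1. If some $x$ is dominant at $R$, test whether $x=v_R(S)$. If so, return $x$. If not, delete all $H$ with $v_R(H)=x$.
2. If no point is dominant at $R$ at the start of the iteration, let $r$ be the least index without a dominant point. Run Procedure 3.1 with $r$ and the point dominant at $r-1$.

The second algorithm confirms $\Gamma$ from its beginning.

**Algorithm 4.2.**

**Input:** the data of Section 1 and the weights $\mu$.
**Output:** the path $\Gamma$.

Set $\mathcal V:=\mathcal H$, $s:=0$, and $x:=x^0$, and start the path at $x^0$. While $s<R$, do the following.

1. Let $r>s$ be the least index that is a corner or at which $x$ is not dominant.
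2. Run Procedure 3.1 with $r$ and $x$.
3. If it returns a point $x'$, append $x'$ to the path unless $x'=x$, and set $s:=r$ and $x:=x'$.

**Lemma 4.1.** *Both algorithms are correct. With $\ell=\log_{3/2}(1/\mu_S)$, Algorithm 4.1 makes at most $4(\ell+1)$ calls, and Algorithm 4.2 makes at most $4(\ell+L+k)$ calls.*

*Proof.* No twin is ever deleted, so $\mu_S\le\mu(\mathcal V)\le1$ throughout. Hence there are at most $\ell$ iterations in which $\mu(\mathcal V)$ falls to at most $\frac23$ of its value. Each iteration makes at most four calls.

In Algorithm 4.1, every iteration except the last is of this kind. This is clear for Step 1. For Step 2 it follows from Lemma 3.2, because no point is dominant at $r$. The point returned has been verified.

Algorithm 4.2 maintains that $v_s(H)=x=v_s(S)$ for all $H\in\mathcal V$. Together with the choice of $r$, this shows that $x$ is dominant at $r-1$. So the call to Procedure 3.1 is valid.

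If $x'$ is returned, then $y^s$ and $y^{r-1}$ both lie in $C(x)$. They also lie on one segment of the broken line. By convexity, $v_i(S)=x$ for $s\le i\le r-1$, so no vertex of $\Gamma$ is missed.

At most $L$ iterations return a point $x'\ne x$, and at most $k$ return a point at a corner. Every other iteration either returns no point or returns $x$ at an index where $x$ was not dominant. By Lemma 3.2, there are at most $\ell$ such iterations. ■

The third algorithm replaces the family of candidates by one linear relaxation $O\supseteq S$. Let $o_r$ denote the vertex of $O$ minimizing $y^r$ that is returned by a fixed polynomial linear programming algorithm. Call $r$ *good* if $o_r\in S$.

**Algorithm 4.3.**

**Input:** the data of Section 1.
**Output:** $v_R(S)$.

Compute $U$, set $O:=(x^0+U)\cap\operatorname{conv}X$, and repeat the following.

1. If $R$ is good, return $o_R$.
2. If $0$ is not good, set $r:=0$ and $x:=x^0$. Otherwise find by bisection an index $r$ such that $r-1$ is good and $r$ is not, and compute $x:=v_r(S)$ from $o_{r-1}$ by Lemma 3.1.
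3. Apply Lemma 3.5 to $r$, $x$, and $o_r$. Add the resulting inequality to the description of $O$.

**Lemma 4.2.** *Algorithm 4.3 is correct and runs in time polynomial in $f$ and the input size.*

*Proof.* We always have $S\subseteq O$. So a good index $r$ satisfies $o_r=v_r(S)$, which justifies Steps 1 and 2.

In Step 3, we have $o_r\ne x$ because $o_r\notin S$. We also have $(y^r)^To_r\le(y^r)^Tx$ because $x\in O$. Thus Lemma 3.5 applies. The facet it finds is new, because $o_r$ satisfies all earlier inequalities. There are therefore at most $f+1$ iterations.

Each iteration solves $O(\log R)$ linear programs and uses Lemmas 3.1 and 3.5 at most once each. The size of every added inequality is polynomial in the input size, independently of the iteration. ■

For part (b), we use the following result. An *equivalence query* proposes a Boolean circuit. The answer either confirms that it computes the unknown function or gives an arbitrary input on which it is wrong.

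**Proposition 4.1** (Bshouty et al. [5]). *There is a randomized algorithm with an NP oracle that, given $\nu$ and $\sigma$, identifies by equivalence queries any function of $\nu$ bits having a circuit of size at most $\sigma$. Its expected running time is polynomial in $\nu$ and $\sigma$.*

We can now prove the main theorem.

*Proof of Theorem 1.1.* (a) By Lemma 4.1, it suffices to choose weights, without knowing $S$, such that $\log(1/\mu_S)=O(\Lambda)$. For $i\ge1$, consider three subfamilies of $\mathcal H$:

- $\mathcal A_i$ consists of the sets cut out of $X$ by a rational system of encoding length at most $i$;
- $\mathcal B_i$ consists of the sets cut out of $X$ by at most $i$ linear inequalities;
- $\mathcal C_i$ consists of the sets of integer points in the convex hull of at most $i$ points of $X$.

Clearly $|\mathcal A_i|\le2^{i+1}$ and $|\mathcal C_i|\le|X|^i$. Halfspaces in $\mathbb{R}^n$ have VC dimension $n+1$. By Sauer's lemma [18], they cut out at most $(|X|+1)^{n+1}$ subsets of $X$. Hence $|\mathcal B_i|\le(|X|+1)^{(n+1)i}$.

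Each of the three sequences is increasing, can be computed by exhaustive search, and eventually equals $\mathcal H$. End each sequence when this happens. For every nonempty family with index $i$, spread the weight $2^{-i}/3$ uniformly over its members. Let $\mu$ be the sum of these weights. Its total is at most one.

We have $S\in\mathcal A_\varphi$ and $S\in\mathcal B_m$. The set of integer points in the convex hull of the vertices of $\Gamma$ is a subset of $S$ containing every $v_r(S)$. It is therefore a twin of $S$, and it belongs to $\mathcal C_{L+1}$. If one of these indices lies beyond the end of its sequence, the last family of that sequence gives an even larger weight. Since $\log|X|=O(n\log\Delta)$, we obtain $\log(1/\mu_S)=O(\Lambda)$.

(b) Encode the points of $X$ by strings of $O(n\log\Delta)$ bits. We first check that the characteristic function of $S$ has a small circuit. Each of the $m$ inequalities splits $X$ into two parts. An inequality $a^T(x-x^0)\le\beta$ with the same split is obtained from a solution of the feasible linear system

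$$a^T(x-x^0)\le\beta\ \text{ on the first part},\qquad a^T(x-x^0)\ge\beta+1\ \text{ on the second}.$$

This system has a solution of size polynomial in $n$ and $\log\Delta$ [19, Chapter 10]. So $S$ has a circuit of size $\sigma_0$ polynomial in $m$, $n$, and $\log\Delta$.

Run the algorithm of Proposition 4.1, and handle each circuit that it proposes or outputs as follows. If the circuit rejects $x^0$, or accepts a string that encodes no point of $X$, this gives a counterexample. The NP oracle detects the latter case. Otherwise the circuit defines a nonempty set $H\subseteq X$, and the NP oracle computes any $v_r(H)$ in polynomial time. Lemma 3.3 then gives either $v_R(S)$, in which case we stop, or a counterexample. We stop at the latest when $H=S$.

Since $\sigma_0$ is unknown, we work in phases. In phase $i$, run the learning algorithm with $\sigma=i$ for twice its bound on the expected number of steps. Every phase with $i\ge\sigma_0$ succeeds with probability at least $\frac12$, and the cost of phase $i$ is polynomial in $i$ and the input size. The expected total time is therefore polynomial. Only a verified point is ever returned.

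(c) Alternate the steps of Algorithm 4.3 with those of the method of Lemma 3.1, and stop when either finishes. ■

In part (a), only the number of short descriptions matters. The same proof gives $O(\varphi)$ calls for any effectively decodable way of describing lattice convex sets by strings of length $\varphi$. Examples are extended formulations and membership circuits.

*Proof of Corollary 1.2.* For an integer vector $a$, put

$$\hat a=a+\sum_{i=1}^qM^{q+1-i}w^i,\qquad M=1+n\Delta\max\{\|a\|_\infty,\|w^1\|_\infty,\dots,\|w^q\|_\infty\}.$$

The minimizers of $\hat a$ over $S$ are exactly the minimizers of $a$ over $S\cap F$. The vectors $a$ and $\hat a$ are joined by a broken line with $q$ segments parallel to the $w^i$. By (1.2), the corresponding path has at most $qu$ edges. By Lemma 3.1, it can be followed, in either direction, in time polynomial in $u$ and the input size.

First follow the path from $c^0$ to $\widehat{c^0}$. It ends at a vertex $x^1$ of $F$, which is the unique minimizer of an integer multiple of the last objective.

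We can now simulate both oracles for the lattice convex set $S\cap F$. For feasibility, we additionally compare the values of the $w^i$ with their values at $x^1$. For verification, we scale the objective to an integer vector $a$ and ask about $\hat a$.

Apply Theorem 1.1(c) to $S\cap F$, with start $x^1$ and objective $c$. It returns the unique minimizer $x^2$ over $S\cap F$ of the shifted objective $c+p$ used in that run. Let $a$ be a positive multiple of $c+p$ with integer entries. Then $x^2$ is the unique minimizer of $\hat a$ over $S$.

Finally, follow the path from $\hat a$ to $a$. Its last vertex minimizes $a$ over $S$. By Lemma 2.1(i), it also minimizes $c$. ■

## 5. Conclusions

For the integer points of a polytope, the number of feasibility tests and verifications needed for optimization is at most linear in the encoding length of a hidden inequality description. This holds however long the simplex path is. We obtain a polynomial running time when the integer hull, or the face in Corollary 1.2, has polynomially many facets. With an NP oracle, we obtain a polynomial expected running time whenever polynomially many inequalities describe $S$. We have not determined whether the NP oracle can be removed from this last statement, even if the inequalities are given explicitly.

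## Appendix

*Proof of Lemma 2.1.* Let $e\in D$, and let $e_j$ be its first nonzero component. Since $\|e\|_\infty\le B$, we have

$$0<N^{-j}\Big(1-\frac B{N-1}\Big)\le|p^Te|\le\frac B{N-1}<1.$$

As $(c^t)^Te$ is an integer, this proves (i) at the corners, including the assertion about signs.

Suppose that $(c^{t-1}+p+\tau d^t)^Te=0$. Then $\beta=-(d^t)^Te$ is nonzero, $|\beta|\le B$, and

$$\tau=\sum_{j=0}^n\rho_jN^{-j},\qquad \rho_0=\frac{(c^{t-1})^Te}{\beta},\qquad \rho_j=\frac{e_j}{\beta}\quad(1\le j\le n). \tag{A.1}$$

The denominator of $\tau$ is at most $BN^n<2K$. The parameter of an index that is not a corner has reduced denominator $2K$, since $K$ is a power of two. This completes (i).

For (ii), let $(y^{r-1})^Te>0>(y^r)^Te$. Then $\beta>0$. The number $\tau$ in (A.1) differs from the parameter $\tilde\tau$ of $y^r$ by at most $1/K$. Suppose that $\rho_0,\dots,\rho_{j-1}$ are known, where $0\le j\le n$, and put

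$$\theta_j=N^j\Big(\tilde\tau-\sum_{i<j}\rho_iN^{-i}\Big).$$

Since $|\rho_i|\le B$ for $i\ge1$, we have

$$|\theta_j-\rho_j|\le\frac B{N-1}+\frac1N<\frac1{2B^2}.$$

Distinct fractions with denominators at most $B$ differ by at least $1/B^2$. So $\rho_j$ is the only such fraction this close to $\theta_j$, and it can be found in polynomial time by continued fractions [19, Section 6.1]. By induction, $r$ determines the vector $(\rho_1,\dots,\rho_n)^T=e/\beta$. Its primitive positive multiple is $e^r$. ■

*Proof of Lemma 3.4.* One verification decides whether $y\in C(x)$. Suppose not, and scale $y$ to an integer vector. Put

$$a'=a+(1+n\Delta\|a\|_\infty)\,y.$$

Some point $z'\in S$ has $y^T(z'-x)\le-1$, so $x$ does not minimize $a'$.

Apply the construction of Section 2 with $k=1$ and with $x,a,a'$ in place of $x^0,c^0,c^1$. Then $v_0(S)=x$ and $v_R(S)\ne x$. Bisection with verifications gives $r$ with $v_{r-1}(S)=x\ne v_r(S)$, and Lemma 3.1 gives $z=v_r(S)$.

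The scalar product with $z-x$ is positive at $y^{r-1}$ and negative at $y^r$. It therefore decreases in the direction $a'-a$. This direction is a positive multiple of $y$, so $y^T(z-x)<0$. ■
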